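\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}

\title{Adaptive Regulation without Lyapunov Stability:\\
a Separation Principle for Analytic Plants\\ and a Smooth Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a feedback using the unknown parameters steers all trajectories to a compact set, which need not be Lyapunov stable. We ask whether this convergence can be retained by a finite-dimensional adaptive controller that is locally Lipschitz uniformly in time, has bounded trajectories, and may start from any state. Measurements are noise-free, and the parameters are generated by a known exosystem on a known compact set.

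For real-analytic data, matched uncertainty and measured state, a time-invariant controller makes every trajectory exponentially asymptotic to a nominal one. No excitation, linear parametrization or contraction of the exosystem is required. For analytic input-affine plants with unmatched uncertainty, output measurements and a semianalytic parameter set, a time-varying controller does the same on any compact set of initial plant states. Here it suffices that the nominal feedback be analytic and take equal values at states that no input distinguishes. Both results fail for $C^\infty$ data. We construct a plant with one constant, matched, linear parameter on which every controller of this class fails for almost all initial data.
\end{abstract}

\section{Introduction}

Most theorems of adaptive control begin with a feedback that would stabilize the plant if its parameters were known. In the control of oscillatory and chaotic motions one often has less. The nominal trajectories approach a desired invariant set, but this set may be unstable, so that it has no Lyapunov function. Attracting sets of this kind are studied in \citep{Milnor,Gorban}.

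\citet{TEL} asked whether such convergence can be retained under adaptation. The earlier designs of \citet{Panteley} and \citet{Astolfi} had dispensed with a known strict Lyapunov function, but concerned asymptotically stable equilibria. \citet{TEL} treat matched, linearly parametrized uncertainty with a nonexpansive exosystem, and they make the cancellation error square integrable. A vanishing error, however, only forces limit sets to be chain transitive \citep{BH}. The trajectory may still leave an unstable target infinitely often.

Other approaches change the hypotheses or the class of controllers. Sliding modes cancel matched uncertainty exactly by discontinuous feedback \citep{Utkin}. Identification followed by feedback works for abstract regulators \citep{Sontag}. The dead-beat schemes of \citet{KK} and \citet{KKK} use jumps of the estimate and stored measurements, and assume linear parametrization and a stable equilibrium. The design of \citet{LS} uses a family of Lyapunov functions. In output regulation, \citet{BI} assume that the required input obeys a known differential equation. \citet{MPI} remove this assumption, with a regulator that is in general only continuous.

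When only an output is measured, the question becomes one of separation. The classical theorems require asymptotic stability together with uniform observability or a normal form \citep{TP94,AK}. Without uniform observability there are local results with continuous time-varying feedback \citep{Coron} and practical results with sampled-data feedback \citep{ShimTeel}. For analytic systems, \citet{Andrieu} obtain semiglobal exponential stabilization from exponential stabilizability and observability at the target.

We consider controllers given by Lipschitz differential equations with an arbitrary initial state. Such a controller has no exact reset and cannot forget its initial state in finite time. Throughout, measurements are noise-free and the parameters evolve in a known compact set. Our contribution has three parts.

First, the question of \citet{TEL} has a positive answer for every analytic matched plant with measured state. The controller is time-invariant and global. The parametrization may be nonlinear and the exosystem may be chaotic. If both are linear in the parameters, properties of almost all nominal trajectories are retained as well.

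Second, we prove a semiglobal separation principle for analytic input-affine plants with a semianalytic parameter set. An analytic feedback that steers all trajectories to a compact set can be recovered from the output, by a time-varying controller, if and only if it takes equal values at indistinguishable states. Recovery includes shadowing of a nominal trajectory on the whole half-line with an arbitrarily small, exponentially decaying error. Stability, matching, uniform observability and observability at the target are not assumed.

Third, for $C^\infty$ plants the answer is negative, already for one constant parameter that is matched and enters linearly.

Section 2 states the problem. Section 3 gives the three theorems and then proves them step by step. Section 4 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $D^+$ for the upper right derivative. Analytic means real analytic, and null means of Lebesgue measure zero. The letter $C$ denotes positive constants that may change from line to line.

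\section{Problem formulation}

We consider plants
\begin{equation}\label{plant}
\dot x=f(x,\theta)+G(x,\theta)u,\qquad \dot\theta=S(\theta),\qquad y=h(x,\theta),
\end{equation}
with $x\in\Real^n$, $u\in\Real^m$ and unknown $\theta(0)\in\Theta\subset\Real^d$. The maps and the set $\Theta$ are known, and $y$ is measured. We put $z=(x,\theta)$ and also write (\ref{plant}) as $\dot z=g_0(z)+\sum_{i=1}^m u_ig_i(z)$. A locally Lipschitz \emph{nominal feedback} $k:\Real^{n+d}\to\Real^m$ is given. Solutions with $u=k(z)$ are called \emph{nominal}.

A special case is the \emph{matched plant}
\begin{equation}\label{matched}
\dot x=f_0(x)+G_u(\Delta(x,\theta)+u),\qquad \dot\theta=S(\theta),\qquad y=x,
\end{equation}
with $k=-\Delta$. The matrix $G_u$ is constant. After removing redundant inputs it has a left inverse $G_u^+$. The class of \citet{TEL} corresponds to $\Delta=\phi(x)\theta$, with their parameter-free feedback absorbed into $f_0$.

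\begin{defn}
A controller
\[
\dot\xi=f_\xi(t,y,\xi),\qquad u=f_u(t,y,\xi),\qquad \xi\in\Real^q,
\]
is \emph{regular} if $f_\xi$ and $f_u$ are piecewise continuous in $t$ and, on every bounded set of pairs $(y,\xi)$, are bounded and Lipschitz in $(y,\xi)$ with constants independent of $t\ge0$.
\end{defn}

Every locally Lipschitz time-invariant controller is regular.

\begin{defn}
States $z,z'\in\Real^n\times\Theta$ are \emph{indistinguishable}, written $z\sim z'$, if every piecewise constant input produces the same output from both, as long as both solutions exist. A map \emph{respects} $\sim$ if it takes equal values at indistinguishable states.
\end{defn}

\begin{assume}\label{a:theta}
The set $\Theta$ is compact and forward invariant under $\dot\theta=S(\theta)$.
\end{assume}

\begin{assume}\label{a:target}
Every nominal solution starting in $\Real^n\times\Theta$ exists for all $t\ge0$ and converges to a given compact set $\Omega^*\subset\Real^n\times\Theta$.
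\end{assume}

A target in $\Real^n$ is identified with its product with $\Theta$. Assumption \ref{a:target} imposes neither stability nor a rate of convergence.

\begin{assume}\label{a:analytic}
The maps $f,G,S,h$ in (\ref{plant}), or $f_0,\Delta,S$ in (\ref{matched}), are analytic on the whole space.
\end{assume}

The last assumption is used only for the general plant.

\begin{assume}\label{a:obs}
The set $\Theta$ is semianalytic, for example a ball, a box or a torus. Moreover $k=\kappa\circ R$, where $\kappa$ is locally Lipschitz and $R$ is an analytic map that respects $\sim$.
\end{assume}

The condition on $k$ holds if $k$ is analytic and respects $\sim$. It also holds for every locally Lipschitz $k$ if any two distinct states are distinguished by some input, since one can then take $R(z)=z$.

The question is whether a regular controller can keep $(z,\xi)$ bounded and ensure $z(t)\to\Omega^*$, whatever the value of $\xi(0)$.

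\section{Main Results}

Since nothing is known about how the target attracts, we do not study the distance to it. Instead we make $u-k(z)$ decay faster than nominal trajectories can approach each other. The controlled trajectory is then asymptotic to a single nominal trajectory and inherits its limit set. Analyticity makes this rate attainable without an excitation hypothesis.

\begin{thm}\label{t:matched}
Let the matched plant (\ref{matched}) satisfy Assumptions \ref{a:theta}--\ref{a:analytic}, and let $\lambda>0$. There is a time-invariant regular controller such that, for all $x(0)\in\Real^n$, $\theta(0)\in\Theta$ and $\xi(0)\in\Real^q$:

1) the solution is bounded and $\Delta(x(t),\theta(t))+u(t)=O(e^{-\lambda t})$;

2) there is a solution $x^*$ of $\dot x=f_0(x)$, defined for large $t$, with $x(t)-x^*(t)=O(e^{-\lambda t})$. In particular $z(t)\to\Omega^*$.

\noindent If $\Delta$ and $S$ are linear in $\theta$, the controller can be chosen of class $C^\infty$ and such that, in addition:

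3) for every $\theta(0)\in\Theta$ and every null set $\mathcal N\subset\Real^n$ that is a union of orbits of $f_0$, the solution $x^*$ avoids $\mathcal N$ for almost all $(x(0),\xi(0))$.
\end{thm}

By statement 3), if almost every nominal trajectory converges to a Milnor attractor, or has given time averages, then the same is true of almost every controlled trajectory.

\begin{thm}\label{t:general}
Let the plant (\ref{plant}) satisfy Assumptions \ref{a:theta}--\ref{a:obs}. For every compact $X_0\subset\Real^n$ and all $\delta,\lambda>0$ there is a time-varying regular controller such that, for all $x(0)\in X_0$, $\theta(0)\in\Theta$ and $\xi(0)\in\Real^q$:

1) the solution is bounded;

2) $\|u(t)-k(z(t))\|\le\delta e^{-\lambda t}$ for all $t\ge\delta$;

3) there is a nominal solution $(x^*,\theta)$, with the true parameter trajectory, such that
\[
\|x(t)-x^*(t)\|\le\delta e^{-\lambda t}\qquad\text{for all }t\ge0.
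\]
In particular $z(t)\to\Omega^*$.

\noindent Conversely, under Assumptions \ref{a:theta}--\ref{a:analytic}, if such controllers exist for all $X_0,\delta,\lambda$, then $k$ respects $\sim$.
\end{thm}

The theorem applies, for instance, to $\dot x=x+u$, $y=x^2$, $k=-2x$. Here the linearization at the target is unstable and has zero output.

\begin{thm}\label{t:smooth}
There is a matched plant with $C^\infty$ data, $n=4$, $m=d=1$, $S=0$ and $\Delta=\phi(x)\theta$, and a set $\Omega^*\subset\Real^4$ of three equilibria, such that:

1) every nominal solution converges to $\Omega^*$;

2) for every regular controller and all $(x(0),\xi(0),\theta)$ outside a meagre null set, either the closed-loop solution is unbounded or
\[
\limsup_{t\to\infty}\dist(x(t),\Omega^*)\ge1 .
\]
\end{thm}

In a matched plant $k$ respects $\sim$, because $\Delta=G_u^+(\dot x-f_0(x))-u$. Hence analyticity cannot be weakened to $C^\infty$ smoothness in either of the first two theorems.

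Subsections \ref{s:phase} and \ref{s:embed} contain the tools common to both positive results. Theorem \ref{t:matched} is proved in Subsection \ref{s:virtual}, Theorem \ref{t:general} in Subsections \ref{s:probe} and \ref{s:real}, and Theorem \ref{t:smooth} in Subsection \ref{s:smooth}.

\subsection{Comparison with Nominal Motions}\label{s:phase}

The first lemma is a form of the shadowing argument of \citet{Hirsch}. The second is standard.

\begin{lem}\label{l:shadow}
Let $F(t,x)$ be continuous and globally $L$-Lipschitz in $x$, and let $\dot x=F(t,x)+\varepsilon(t)$ on $[t_0,T]$. Let $x^T$ be the solution of $\dot x=F(t,x)$ with $x^T(T)=x(T)$. Then
\begin{equation}\label{shadow}
\|x(t)-x^T(t)\|\le\int_t^Te^{L(s-t)}\|\varepsilon(s)\|\,ds,\qquad t_0\le t\le T.
\end{equation}
If $x$ is defined on $[t_0,\infty)$ and $\int_{t_0}^\infty e^{Ls}\|\varepsilon(s)\|ds<\infty$, then $x^T$ converges as $T\to\infty$ to a solution $x^*$ that satisfies (\ref{shadow}) with $T=\infty$.
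\end{lem}

\begin{proof}[Proof of Lemma \ref{l:shadow}]
Inequality (\ref{shadow}) is Gronwall's inequality in reversed time. For $T'>T$ it gives
\[
\|x^T(t_0)-x^{T'}(t_0)\|\le e^{L(T-t_0)}\|x(T)-x^{T'}(T)\|\le\int_T^{T'}e^{L(s-t_0)}\|\varepsilon(s)\|\,ds .
\]
Thus $x^T(t_0)$ converges, and we can pass to the limit in (\ref{shadow}).
\end{proof}

\begin{lem}\label{l:bounded}
Under Assumptions \ref{a:theta} and \ref{a:target}, the nominal solutions starting in a compact subset of $\Real^n\times\Theta$ are uniformly bounded.
\end{lem}

\begin{proof}[Proof of Lemma \ref{l:bounded}]
Take an open ball $B$ such that $B\times\Theta$ contains this subset and $\Omega^*$. Each solution starting in $\bar B\times\Theta$ lies in $B\times\Theta$ at some time $t\ge1$. By continuity and compactness these times can be chosen below a common bound $T$. Hence the solutions never leave the compact set swept out by $\bar B\times\Theta$ during $[0,T]$.
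\end{proof}

\subsection{Embedding (design of a Lipschitz model)}\label{s:embed}

We use two classical facts about analytic functions.

\smallskip
(F) The ring of germs of analytic functions along a compact cube is Noetherian \citep{Frisch}.

(\L) Let $a,b$ be analytic near a compact semianalytic set $Q$, and let $b$ vanish at all zeros of $a$ in $Q$. Then $|b|\le C|a|^\alpha$ on $Q$ for some $C$ and some $\alpha\in(0,1]$. This is the \L ojasiewicz inequality \citep[Theorem 6.4]{BM}.

\smallskip
The use of ascending chains to represent systems with singular observability goes back at least to \citet{JG}; see also \citet{GK}. We need the following version.

\begin{lem}\label{l:embed}
Let $\mathcal F$ be a family of analytic functions on $\Real^{n+d}$, and let $Z$ be compact. There is a finite subfamily $\mathcal F_0$ with the following property. If the components of a map $\Psi:\Real^{n+d}\to\Real^p$ include $\mathcal F_0$, then every $\psi\in\mathcal F$ equals $\varphi\circ\Psi$ on $Z$ for some bounded, globally Lipschitz $\varphi$.
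\end{lem}

\begin{proof}[Proof of Lemma \ref{l:embed}]
Take a cube containing $Z\times Z$. By (F), the ideal generated by the differences $\psi(z)-\psi(z')$, $\psi\in\mathcal F$, is generated by finitely many of them. These define $\mathcal F_0$. Every other difference is a combination of the generators with coefficients bounded on the cube. Therefore
\[
|\psi(z)-\psi(z')|\le C_\psi\|\Psi(z)-\Psi(z')\|,\qquad z,z'\in Z .
\]
So $\psi$ induces a Lipschitz function on $\Psi(Z)$. Extend it to $\Real^p$ \citep{McShane} and truncate its values.
\end{proof}

\subsection{Virtual Algorithm and Its Finite Form (proof of Theorem \ref{t:matched})}\label{s:virtual}

We estimate $\Delta$ and its derivatives along the \emph{nominal} flow, and do not estimate $\theta$. The estimator is a high-gain internal model as in \citep{BI}, realized in finite form as in \citep{TEL}. The true and nominal derivatives differ by a multiple of the cancellation error. This error is bounded by the first component of the estimation error, so high gain dominates the difference.

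\medskip
\emph{Step 1: confinement.} By Assumption \ref{a:target} and Lemma \ref{l:bounded}, the system $\dot x=f_0(x)$ has a compact globally asymptotically stable set, its global attractor \citep{Hale}. This set is in general larger than the target. By the converse theorem of \citet{TP00} there is a smooth, radially unbounded $V\ge0$ with $\nabla V\cdot f_0\le-V$. We use $V$ only to confine the state to $X=\{V\le2\}$.

Let $\sat:\Real^m\to\Real^m$ be smooth, bounded, $1$-Lipschitz, and equal to the identity near $\Delta(X\times\Theta)$. With an estimate $\hat\psi_0$ to be defined below, put $v=\Delta(x,\theta)-\sat(\hat\psi_0)$. Then $\|v\|\le D(x)$ for some continuous positive $D$. Choose a smooth $\rho\ge0$ with $\rho=0$ on $\{V\le1\}$ and $\rho\ge D^2$ on $\{V\ge2\}$. Set
\begin{equation}\label{control1}
u=-\sat(\hat\psi_0)+u_d(x),\qquad u_d=-\rho\,G_u^T\nabla V .
\end{equation}
Then $\dot x=f_0+G_u(v+u_d)$ and
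\begin{equation}\label{Vdot}
\dot V\le-V+\|G_u^T\nabla V\|\,\|v\|-\rho\|G_u^T\nabla V\|^2 .
\end{equation}
On $\{V\ge2\}$ the right-hand side is at most $-V+1/4$.

\medskip
\emph{Step 2: the algorithm.} Define
\[
\psi_0=\Delta,\qquad \psi_{i+1}=\frac{\partial\psi_i}{\partial x}f_0+\frac{\partial\psi_i}{\partial\theta}S .
\]
Apply Lemma \ref{l:embed} to the coordinates of $x$ and the components of all $\psi_i$. It gives $N\ge1$ and a globally Lipschitz $\varphi$ with
\begin{equation}\label{closure}
\psi_N=\varphi(x,\psi_0,\dots,\psi_{N-1})\qquad\text{on }X\times\Theta .
\end{equation}
Let $s^N+a_0s^{N-1}+\dots+a_{N-1}$ be a Hurwitz polynomial and let $\ell\ge1$. The virtual algorithm is
\begin{equation}\label{virtual}
\dot{\hat\psi}_i=\hat\psi_{i+1}+a_i\ell^{i+1}(\Delta(x,\theta)-\hat\psi_0),\qquad 0\le i<N,
\end{equation}
where $\hat\psi_N$ stands for $\varphi(x,\hat\psi_0,\dots,\hat\psi_{N-1})$. It is realized, without $\theta$ or $\dot x$, by
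\begin{equation}\label{finite}
\hat\psi_i=\xi_i+a_i\ell^{i+1}G_u^+x,\qquad
\dot\xi_i=\hat\psi_{i+1}-a_i\ell^{i+1}\bigl(G_u^+f_0(x)+u+\hat\psi_0\bigr).
\end{equation}
The controller (\ref{control1}), (\ref{finite}) is time-invariant and locally Lipschitz. By (\ref{Vdot}) the state $x$ is bounded. The equation for $\xi$ then has linear growth, so solutions exist for all $t\ge0$. By (\ref{Vdot}) again, $x$ enters $X$ and stays there.

\medskip
\emph{Step 3: statements 1) and 2).} Put $\chi_i=\ell^{-i}(\psi_i(x,\theta)-\hat\psi_i)$ and $\chi=(\chi_0,\dots,\chi_{N-1})$. Along solutions,
\[
\dot\psi_i=\psi_{i+1}+\frac{\partial\psi_i}{\partial x}G_u(v+u_d).
\]
For $x\in X$ we have $\|v\|\le\|\chi_0\|$, and (\ref{closure}) gives $\|\psi_N-\hat\psi_N\|\le C\ell^{N-1}\|\chi\|$. Hence
\[
\dot\chi=\ell A\chi+\omega,\qquad \|\omega\|\le C(\|\chi\|+\|u_d(x)\|),
\]
where $A$ is the Hurwitz block companion matrix of the chosen polynomial and $C$ does not depend on $\ell$. In a quadratic Lyapunov norm $|\cdot|_A$ of $A$,
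\begin{equation}\label{error}
D^+|\chi|_A\le-\Lambda|\chi|_A+C\|u_d(x)\|,\qquad \Lambda=c\ell-C,
\end{equation}
with $c>0$. Since $u_d$ is bounded on $X$, for large $\ell$ the variables $\chi$ and $\xi$ are bounded and $\limsup\|v\|\le C/\Lambda$.

Let $\tilde f_0$ be a smooth compactly supported field equal to $f_0$ on $X$, with Lipschitz constant $L\ge1$. Fix $\ell$ so large that $\Lambda\ge\max(\lambda,3L+1)$ and that (\ref{Vdot}) gives $\dot V\le-V+1/2$ for large $t$. This choice does not depend on the solution. Eventually $V\le1$ and $u_d=0$, and then $\chi=O(e^{-\Lambda t})$ by (\ref{error}). This proves 1).

Lemma \ref{l:shadow}, applied to $\tilde f_0$, gives $x^*$ with $x-x^*=O(e^{-\Lambda t})$. For large $t$ it lies in $X$, so it solves $\dot x=f_0(x)$. This proves 2).

\medskip
\emph{Step 4: statement 3).} In the linear case $\psi_i=\phi_i(x)\theta$ with analytic matrices $\phi_i$. By (F), the module generated by their rows along a cube containing $X$ is finitely generated. So (\ref{closure}) holds with $\varphi=\sum_{i<N}M_i(x)\psi_i$, where the $M_i$ are smooth and compactly supported. This $\varphi$ is Lipschitz in the $\psi_i$ uniformly in $x$, which is all that Steps 2 and 3 require. The controller is now $C^\infty$.

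Fix $\theta(\cdot)$ and a small $\varrho>0$. For $s\in\mathbb N$ let $E_s$ be the closed set of values $(x(s),\chi(s))$ for which
\[
V(x(t))\le1,\qquad |\chi(t)|_A\le\varrho e^{-\Lambda(t-s)}\qquad\text{for all }t\ge s .
\]
Every solution belongs to $E_s$ at time $s$ for some $s$. The map $(x(0),\xi(0))\mapsto(x(s),\chi(s))$ is a diffeomorphism onto its image. It therefore suffices to show that the Borel map $(x(s),\chi(s))\mapsto x^*(s)$ on $E_s$ pulls null sets back to null sets. Shift time so that $s=0$.

For small $\varrho$ the saturation is inactive on these solutions, and $x^*$ stays in $X$. Thus
\[
\dot x=\tilde f_0(x)+G_u\chi_0,\qquad \dot\chi=(\ell A+B(x,\theta))\chi
\]
with smooth $B$. Let $\Phi_t$ be the flow of $\tilde f_0$. Differentiating $\Phi_{-t}(x(t))$ gives
\begin{equation}\label{wave}
x^*(0)=x(0)+\int_0^\infty D\Phi_{-t}(x(t))\,G_u\chi_0(t)\,dt .
\end{equation}
By the variational equations, $D\Phi_{-t}$ is bounded by $e^{Lt}$ and has Lipschitz constant at most $Ce^{2Lt}$.

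Take two solutions from $E_0$ with the same $\chi(0)$, and put $d_1=\|x-x'\|$ and $d_2=|\chi-\chi'|_A$. Then
\[
D^+d_1\le Ld_1+Cd_2,\qquad D^+d_2\le-\Lambda d_2+C\varrho e^{-\Lambda t}d_1,\qquad d_2(0)=0 .
\]
As long as $d_1\le2d_1(0)e^{Lt}$, the second inequality gives $d_2\le C\varrho\,d_1(0)e^{(L-\Lambda)t}$. The first then gives $d_1\le(1+C\varrho)d_1(0)e^{Lt}$. For small $\varrho$ these bounds therefore hold for all $t$.

Since $\Lambda\ge3L+1$, the two integrals in (\ref{wave}) differ by at most $C\varrho\,d_1(0)\le d_1(0)/2$. Hence
\[
\|x(0)-x'(0)\|\le2\|x^*(0)-x'^*(0)\| .
\]
For fixed $\chi(0)$, the preimage of a null set is thus a Lipschitz image of a null set. Fubini's theorem completes the proof. \qed

\subsection{Design of the Probing Input}\label{s:probe}

We turn to Theorem \ref{t:general}. Let $X_1$ be the closed $1$-neighbourhood of $X_0$. By Lemma \ref{l:bounded} there is $r$ such that nominal solutions from $X_1\times\Theta$ satisfy $\|x\|\le r-1$. Put $Z=\{\|x\|\le r\}\times\Theta$, and let $U\subset\Real^m$ be a compact cube containing $k(Z)$.

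Let $\mathcal F$ consist of the components of $R$ and all their iterated Lie derivatives along $g_0,\dots,g_m$. Indistinguishable states remain so under a common constant input. Differentiating in time shows that all members of $\mathcal F$ respect $\sim$.

By Lemma \ref{l:embed} there is a map $\Psi:\Real^{n+d}\to\Real^p$, with components in $\mathcal F$ and including those of $R$, such that
\begin{equation}\label{model}
\frac{d}{dt}\Psi(z)=\Gamma(\Psi(z),u),\qquad k(z)=\hat k(\Psi(z))\qquad\text{for }z\in Z .
\end{equation}
Here $\Gamma(\eta,u)=\Gamma_0(\eta)+\sum u_i\Gamma_i(\eta)$, and the maps $\Gamma_i$ and $\hat k$ are bounded and globally Lipschitz. After projecting onto $U$ we may assume that $\hat k$ takes values in $U$. Let $\hat\Phi_t$ be the flow of $\dot\eta=\Gamma(\eta,\hat k(\eta))$.

Given a vector polynomial $\upsilon$ with $\upsilon(0)=0$ and an integer $M\ge0$, put
\[
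Y(z,\bar u)=\bigl(\bar u,y(0),\dot y(0),\dots,y^{(M)}(0)\bigr),
\]
where $y$ is the output from the state $z$ under the input $\bar u+\upsilon(t)$. The map $Y$ is analytic. The next lemma is a quantitative version of the universal input theorem of \citet{Sussmann}. Inputs of a fixed shape attached to a frozen control value are also used by \citet{Andrieu}.

\begin{lem}\label{l:probe}
There are $\upsilon$, $M$, $C$ and $\alpha\in(0,1]$ with the following property. For every $\epsilon\in(0,1]$ there is a globally $C\epsilon^{\alpha-1}$-Lipschitz map $P_\epsilon$ such that
\[
\|P_\epsilon(Y(z,\bar u))-\Psi(z)\|\le C\epsilon^\alpha\qquad\text{for all }(z,\bar u)\in Z\times U .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{l:probe}]
Let $W(\upsilon,M)$ be the set of $(z,z',\bar u)\in Z\times Z\times U$ with $Y(z,\bar u)=Y(z',\bar u)$. It is the intersection of $Z\times Z\times U$ with the zero set of finitely many analytic functions. By (F), descending chains of such sets stabilize. Choose $(\upsilon,M)$ so that $W(\upsilon,M)$ is minimal under inclusion.

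Suppose that it contains a triple with $z\not\sim z'$. Some piecewise constant input on an interval $[0,s]$ then gives different outputs at time $s$. For input-affine systems the end point depends continuously on the input in $L_1$. Polynomials divisible by $t^{M+1}$ are dense in $L_1[0,s]$. Hence the outputs also differ for an input $\bar u+\upsilon'$, where $\upsilon'-\upsilon$ is a polynomial divisible by $t^{M+1}$.

These two outputs are analytic in time, so their derivatives of some order $M'$ differ at $t=0$. Derivatives of order at most $M$ are unchanged when $\upsilon$ is replaced by $\upsilon'$. Thus $M'>M$, and $W(\upsilon',M')$ is strictly smaller than $W(\upsilon,M)$. This is a contradiction.

Consequently $Y(z,\bar u)=Y(z',\bar u')$ implies $z\sim z'$, and hence $\Psi(z)=\Psi(z')$. Applying (\L) to the squared norms on $(Z\times U)^2$ gives
\[
\|\Psi(z)-\Psi(z')\|\le C_0\|Y(z,\bar u)-Y(z',\bar u')\|^\alpha .
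\]
Define the components of $P_\epsilon$ by
\[
P_{\epsilon,i}(Y_0)=\min_{(z',\bar u')\in Z\times U}\bigl\{\Psi_i(z')+C_0\epsilon^{\alpha-1}\|Y_0-Y(z',\bar u')\|\bigr\}.
\]
They are $C_0\epsilon^{\alpha-1}$-Lipschitz. Since $s^\alpha\le\epsilon^\alpha+\epsilon^{\alpha-1}s$ for $s\ge0$, the value $P_{\epsilon,i}(Y(z,\bar u))$ lies between $\Psi_i(z)-C_0\epsilon^\alpha$ and $\Psi_i(z)$.
\end{proof}

\subsection{Realization by a Regular Controller (proof of Theorem \ref{t:general})}\label{s:real}

At time $t$ we need an accuracy that is exponentially small in $t$. By Lemma \ref{l:probe} this requires maps whose Lipschitz constants grow only exponentially. A regular controller can evaluate such a map. It first computes an exponentially attenuated value, and then amplifies it by an unstable linear equation during a time proportional to $t$.

\medskip
\emph{Step 1: the input.} The controller has four positive parameters $\tau\le1$, $a$, $b$, $K$, to be chosen in this order. The constants $C$ below do not depend on these parameters, on $j$, or on the initial data. For $j\ge0$ put
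\[
T_j=2^j\tau,\qquad t_j=4(T_j-\tau),\qquad s_j=t_j+T_j,\qquad \epsilon_j=e^{-aT_j}.
\]
We take $a$ so large that $\epsilon_j\le T_j$. The $j$th \emph{cycle} $[t_j,t_{j+1})$ consists of four phases, each of length $T_j$.

The controller state consists of two vectors in $\Real^p$ and a vector $\mu=(\mu_0,\dots,\mu_M)$, where each $\mu_i$ has the dimension of $y$. In each cycle one of the first two vectors is active and is denoted by $\eta$. The other is denoted by $\zeta$. They exchange roles at the times $t_j$; this switches the right-hand side and causes no jump of the state.

Throughout cycle $j$ we set $\dot\eta=\Gamma(\eta,\hat k(\eta))$ and
\[
u=\begin{cases}
\hat k(\hat\Phi_{s_j-t}(\eta))+\upsilon(t-s_j),& s_j\le t<s_j+\epsilon_j,\\
\hat k(\eta),&\text{otherwise.}
\end{cases}
\]
Along solutions, $\hat\Phi_{s_j-t}(\eta(t))$ is the constant $\eta_*=\eta(s_j)$. The input on the whole cycle is therefore a known function $u_j(t;\eta_*)$. It is $Ce^{CT_j}$-Lipschitz in $\eta_*$, and
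\begin{equation}\label{probe}
\|u\|\le C,\qquad \|u-\hat k(\eta)\|\le C\epsilon_j .
\end{equation}

Let $D_j(\eta_*,\mu)$ be the value at time $t_{j+1}$ of the solution of
\begin{equation}\label{predict}
\dot\sigma=\Gamma(\sigma,u_j(t;\eta_*)),\qquad
\sigma(s_j)=P_{\epsilon_j}\bigl(\hat k(\eta_*),\epsilon_j^{-M-1}\mu\bigr).
\end{equation}
For $t$ in the cycle, consider the map $(\eta,\mu)\mapsto D_j(\hat\Phi_{s_j-t}(\eta),\mu)$. By Gronwall's inequality, its Lipschitz constant and its value at the origin are bounded by $C\epsilon_j^{-M-2}e^{CT_j}$. Choose $b$ so that this bound is at most $e^{bT_j}$ for all $j$. Then choose $K\ge b+(M+2)a$ with $K\tau\ge1$.

\medskip
\emph{Step 2: the four phases.} Fix polynomials $\pi_0,\dots,\pi_M$ such that, for $0\le l\le M$, the integral $\int_0^1\pi_i(s)s^l/l!\,ds$ equals $1$ if $l=i$ and $0$ otherwise. Derivatives of $\mu$ and $\zeta$ not listed below are zero.

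\smallskip
Phase 1 (erasing): $\dot\mu=-K(1+\|\mu\|^2)\mu$ and $\dot\zeta=-K(1+\|\zeta\|^2)\zeta$.

Phase 2 (measuring): $\dot\mu_i=\epsilon_j^{M-i}\,\pi_i\bigl((t-s_j)/\epsilon_j\bigr)\,y$ for $s_j\le t<s_j+\epsilon_j$.

Phase 3 (loading): $\dot\zeta=T_j^{-1}e^{-bT_j}D_j(\hat\Phi_{s_j-t}(\eta),\mu)$.

Phase 4 (amplifying): $\dot\zeta=b\zeta$.

\smallskip
\noindent In Phase 3 the Lipschitz constant and the value at the origin are at most $1/\tau$. In the formula for $u$ the flow $\hat\Phi$ acts for a time at most $1$. Hence the controller is regular.

\medskip
\emph{Step 3: accuracy.} All estimates in this step hold as long as $z$ remains in $Z$. During that time the controller state cannot escape to infinity in finite time.

In Phase 1, if $\mu\ne0$, the quantity $1+\|\mu\|^{-2}$ grows exactly at the exponential rate $2K$. The same holds for $\zeta$. Whatever the earlier values, therefore,
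\begin{equation}\label{erase}
\|\mu(s_j)\|,\ \|\zeta(s_j)\|\le(e^{2KT_j}-1)^{-1/2}\le2e^{-KT_j}.
\end{equation}
On the measuring interval the input is $\bar u+\upsilon(t-s_j)$ with $\bar u=\hat k(\eta_*)\in U$, and $\|y^{(M+1)}\|\le C$. By Taylor's formula, at the end of Phase 2,
\[
\mu_i=\mu_i(s_j)+\epsilon_j^{M+1}y^{(i)}(s_j+)+O(\epsilon_j^{2M+2-i}).
\]
Together with (\ref{erase}), this shows that $(\bar u,\epsilon_j^{-M-1}\mu)$ is within $C\epsilon_j$ of $Y(z(s_j),\bar u)$. By Lemma \ref{l:probe}, the initial value in (\ref{predict}) is then within $C\epsilon_j^\alpha$ of $\Psi(z(s_j))$.

By (\ref{model}), $\Psi(z(t))$ solves the differential equation in (\ref{predict}). Phases 3 and 4 produce
\[
\zeta(t_{j+1})=D_j(\eta_*,\mu)+e^{bT_j}\zeta(s_j),
\]
and the last term has norm at most $2\epsilon_j$. Hence
\[
\|\zeta(t_{j+1})-\Psi(z(t_{j+1}))\|\le Ce^{CT_j}\epsilon_j^\alpha .
\]
This bound does not require the active vector of cycle $j$ to be accurate.

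In cycle $j+1$ the vector just computed is active. By (\ref{model}), (\ref{probe}) and Gronwall's inequality, on that cycle
\begin{equation}\label{accuracy}
\|\eta-\Psi(z)\|+\|u-k(z)\|\le Ce^{(C-\alpha a)T_j}.
\end{equation}
On cycle $0$ we have only $\|u-k(z)\|\le C$.

\medskip
\emph{Step 4: statements 1)--3).} We may assume $\delta\le1$. Let $L$ be a Lipschitz constant of $f+Gk$ on $Z$, and put $\varepsilon=G(z)(u-k(z))$. Choose $\tau\le\delta/4$ so small that cycle $0$ contributes at most $\delta/2$ to $\int e^{(L+\lambda)t}\|\varepsilon\|dt$.

On cycle $j+1$ we have $t\le16T_j$ and $T_j\ge\tau$. For large $a$, the right-hand side of (\ref{accuracy}) is therefore bounded by an arbitrarily small multiple of $e^{-(L+\lambda+1)t}$, for all $j$ at once. Choose $a$ so that, on every interval $[0,T]$ on which $z\in Z$, statement 2) holds and
\begin{equation}\label{budget}
\int_0^Te^{(L+\lambda)t}\|\varepsilon(t)\|\,dt\le\delta .
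\end{equation}

Apply Lemma \ref{l:shadow} with $F(t,x)=(f+Gk)(\Pi x,\theta(t))$, where $\Pi$ is the projection onto the ball $\|x\|\le r$. By (\ref{budget}), $x^T(0)\in X_1$. Hence $x^T$ is a nominal solution, and $\|x(T)\|=\|x^T(T)\|\le r-1$. It follows that $z$ never leaves $Z$. Statement 2) and inequality (\ref{budget}) thus hold on the whole half-line, and Lemma \ref{l:shadow} gives 3).

The active vector is bounded by (\ref{accuracy}). The norm of $\zeta$ does not increase in Phase 1, and $\zeta$ is constant in Phase 2. In Phase 3 it moves along the segment from $\zeta(s_j)$ to $e^{-bT_j}\zeta(t_{j+1})$. In Phase 4 its norm increases to the bounded value $\|\zeta(t_{j+1})\|$. Finally, in each cycle $\mu$ is reduced to the size (\ref{erase}) and then changes by at most $C\epsilon_j$. This proves 1).

\medskip
\emph{Step 5: the converse.} Let $z_0\sim z_0'$, and let $X_0$ contain both plant states. By approximation in $L_1$, every piecewise continuous input produces the same output from both. By uniqueness, the two closed-loop solutions with the same $\xi(0)$ have the same input. Statement 2) gives $\|k(z(\delta))-k(z'(\delta))\|\le2\delta$. By statement 3), $z(\delta)\to z_0$ and $z'(\delta)\to z_0'$ as $\delta\to0$. Hence $k(z_0)=k(z_0')$. \qed

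\subsection{A Smooth Plant (proof of Theorem \ref{t:smooth})}\label{s:smooth}

In this example convergence to the target forces one coordinate to decay at a definite rate. The parameter acts only during rare bursts. Before a burst, a regular controller does not know the parameter well enough to maintain that rate. The notation of this subsection is independent of the preceding ones.

\medskip
\emph{Step 1: the plant.} Let $x=(p,w,v)\in\Real\times\Real\times\Real^2$ and $Jv=(-v_2,v_1)$. Consider
\begin{equation}\label{example}
\dot p=-p+\phi(w)\theta+u,\qquad \dot w=-\gamma(w),\qquad
\dot v=(1-\|v\|^2)v+(v_2^2+p^2)Jv .
\end{equation}
The target consists of the three points with $p=w=0$ and $v\in\{0,(1,0),(-1,0)\}$.

Let $\beta$ be a smooth function that is positive on $(-1/4,1/4)$ and zero elsewhere. For $w\ne0$ put $\nu=1/|w|$ and
\[
\phi(w)=e^{-\nu}\sum_{j\ge0}\beta(\nu-j-\tfrac12),\qquad
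\gamma(w)=w|w|e^{-\nu}\Bigl(\sin^2\pi\nu+\sum_{j\ge0}c_j\beta(\nu-j)\Bigr),
\]
where $0<c_j\le1$. Set $\phi(0)=\gamma(0)=0$. The sums have bounded derivatives of every order in $\nu$, so $\phi$ and $\gamma$ are $C^\infty$. If $w(0)\ne0$, then
\[
\dot\nu=e^{-\nu}\Bigl(\sin^2\pi\nu+\sum_j c_j\beta(\nu-j)\Bigr)>0 .
\]
Thus $\nu\to\infty$ and $w\to0$.

Call the passage through $|\nu-j|\le1/4$, $\nu>0$, the $j$th \emph{pause}. During it $\phi=0$. Its duration $T_j$ depends only on $j$ and $c_j$, and tends to infinity as $c_j\to0$.

Call the following passage through $|\nu-j-1/2|<1/4$ the $j$th \emph{burst}. Its duration $s_j$ and the time profile $\phi_j:(0,s_j)\to(0,\infty)$ of $\phi$ do not depend on any $c_i$. Put
\[
m_j=\int_0^{s_j}\!\!\int_0^t\phi_j(s)\,ds\,dt>0,\qquad A_j=\sum_{i<j}(T_i+s_i).
\]
Let $c_0=1$, and choose $c_1,c_2,\dots$ successively so that
\begin{equation}\label{choice}
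(2j)^j\,m_j^{-1}\,e^{j^2A_j+3js_j}\sqrt{s_j/T_j}\le1/j .
\end{equation}

\medskip
\emph{Step 2: nominal convergence.} The set $v=0$ is invariant. For $v\ne0$, polar coordinates give
\[
\dot r=r(1-r^2),\qquad \dot\vartheta=r^2\sin^2\vartheta+p^2 .
\]
Hence $r\to1$ and $\vartheta$ is nondecreasing. If $\vartheta$ is bounded, its limit is a multiple of $\pi$.

On nominal solutions $p=p(0)e^{-t}$. On each curve $\vartheta=l\pi-e^{-t}$, $l\in\mathbb Z$, we have $\dot\vartheta\le(r^2+p(0)^2)e^{-2t}$. This is less than $e^{-t}$ after a time independent of $l$. From then on these curves cannot be crossed upwards. So $\vartheta$ is bounded, which proves 1).

\medskip
\emph{Step 3: convergence forces a rate.} Consider any bounded solution of (\ref{example}) with $v(0)\ne0$. If $\vartheta$ is unbounded, then $v$ accumulates at $(0,1)$, and $\limsup\dist(x,\Omega^*)\ge1$.

Otherwise $\sigma=\vartheta(\infty)-\vartheta\ge0$ satisfies $\dot\sigma\le-\sigma^2/2$ for large $t$. Hence
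\[
\int_t^\infty p^2\,ds\le\sigma(t)=O(1/t).
\]
This is the Riccati argument behind the non-oscillation criterion of \citet{Hille}.

Fix a regular controller. For $H\in\mathbb N$ let $E_H$ be the set of initial data $(x(0),\xi(0),\theta)$ such that
\[
|w(0)|\ge1/H,\qquad \|(x(t),\xi(t),\theta)\|\le H,\qquad \int_t^\infty p^2ds\le H/t\qquad\text{for all }t>0 .
\]
By continuous dependence and Fatou's lemma, $E_H$ is compact. The alternative in 2) holds outside the union of the sets $E_H$, $\{w(0)=0\}$ and $\{v(0)=0\}$. A compact null set is nowhere dense, so it remains to prove that each $E_H$ is null.

\medskip
\emph{Step 4: the rate is almost never achieved.} By Fubini's theorem we may fix $w(0)$, and hence the function $w(t)$. Let $E$ be the corresponding section of $E_H$ in the variables $(p,v,\xi,\theta)\in\Real^D$, where $D=q+4$. Let $L$ be a Lipschitz constant, on the ball of radius $H$, for the closed-loop right-hand side and for $-p+u$.

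Take $j>\max(H,L,D)$. The $j$th pause begins at a time in $[0,A_j]$. Let $E'$ be the image of $E$ under the flow at that time.

Consider two points of $E'$ that differ only in $\theta$. Since $\phi=0$ during the pause, their components $(p,v,\xi)$ still agree when the burst begins. Use tildes for differences between the two solutions, count time from the start of the burst, and put $I=\int_0^{s_j}|\tilde p|\,dt$.

The equations for $v$ and $\xi$ do not contain $\theta$. Gronwall's inequality therefore gives $\|(\tilde v,\tilde\xi)\|\le Le^{Ls_j}I$ during the burst. Integrating the equation for $p$ yields
\[
|\tilde\theta|\int_0^t\phi_j(s)\,ds\le|\tilde p(t)|+L(1+Ls_je^{Ls_j})I .
\]
A second integration gives
\[
m_j|\tilde\theta|\le(1+Ls_j+L^2s_j^2e^{Ls_j})I\le e^{3Ls_j}I .
\]
In the original time the burst begins no earlier than $T_j$. By the definition of $E_H$ and the Cauchy--Schwarz inequality, $I\le2\sqrt{s_jH/T_j}$.

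This bounds the diameter of every section of $E'$ in the direction of $\theta$. By Fubini's theorem,
\[
\operatorname{meas}E'\le(2H)^D\,m_j^{-1}e^{3Ls_j}\sqrt{s_j/T_j}.
\]
The backward flow maps $E'$ onto $E$ with Lipschitz constant at most $e^{LA_j}$. Thus, by (\ref{choice}),
\[
\operatorname{meas}E\le e^{DLA_j}\operatorname{meas}E'\le1/j .
\]
Since $j$ is arbitrarily large, $E$ is null. \qed

\medskip
\noindent\emph{Remark.} In (\ref{example}) the target is exactly the union of the nominal $\omega$-limit sets. Also $x^Tf_0(x)\le C-\|x\|^2$, so an additive input $\varepsilon$ gives $\sup_t\|x(t)\|\le\|x(0)\|+C+\|\varepsilon\|_{L_2}$. The plant therefore meets the hypotheses of the second theorem of \citet{TEL}, with the finite gain understood in this sense. For this plant the controller constructed there can be taken smooth and time-invariant, and it has bounded solutions. Hence the convergence claim of that theorem fails for this target, and no other regular controller restores it. The invariance principle used in its proof yields convergence only to the largest bounded invariant set of the nominal system.

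\section{Conclusion}

For regular controllers with an arbitrary initial state, adaptive regulation to a possibly unstable target depends on the regularity of the plant. With analytic data, a compact parameter set, matched uncertainty and measured state, nominal convergence alone is sufficient. For analytic input-affine plants with output measurements it is sufficient on compact sets of initial states, under Assumption \ref{a:obs}. For $C^\infty$ data it is not sufficient, even with a single constant parameter. The counterexample does not exclude exact initialization, resets, discontinuous feedback or unbounded gains.

The positive results are existence theorems for exact models and noise-free measurements. The orders of the controllers come from a Noetherian argument, and we have not bounded them. The controller of Theorem \ref{t:general} amplifies its measurements by factors that grow exponentially with time, and no robustness to noise is claimed for it. We leave open whether Theorem \ref{t:general} holds with a time-invariant controller, and whether statement 3) of Theorem \ref{t:matched} extends to nonlinear parametrizations.

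\end{document}
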